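# Spike-Based Winner-Take-All with Short Memory: The Trade-off Between Time, Spikes and Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Winner-Take-All (WTA) model of Su, Chang and Lynch, a spiking circuit must find the $k$ fastest of $n$ Bernoulli spike trains, whose rates lie in a finite set $\mathcal R$ bounded away from 0 and 1. Their order-optimal circuit fires sparsely, but each of its neurons remembers a window of $m^*=\Theta(T_{\mathcal R}\log n)$ time slots, where $T_{\mathcal R}$ is the difficulty of the task. We determine the cost of a shorter window.

Suppose that neurons remember $m$ slots and that the circuit may fire, on average, $a$ spikes per $m$ slots. Let $\beta_m(\alpha)$ be the power of the best level-$\alpha$ test between two rates on one window. For two rates, $k\le n/2$ and fixed error probability, we show that every circuit needs decision time
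$$
\frac{T_{\mathcal R}}{\beta_m(a/n)},
$$
up to a factor polylogarithmic in its size and decision time. For general $\mathcal R$ one takes the worst pair of rates. The bound holds for all architectures, real weights and randomized activation functions. When $k\le a\le n$ and $m\le m^*$, we construct a polynomial-size circuit that attains it up to polylogarithmic factors. One consequence is that any polynomial-size, polynomial-time circuit with $m=o(m^*)$ fires $n^{1-o(1)}$ spikes, whereas for $k=1$ and $m=m^*$ a single spike suffices. The main tool is a Hellinger chain rule for protocols whose observation windows overlap.

## 1 Introduction

A spiking circuit can keep evidence in two ways. A neuron can hold its recent input silently, for a limited time, or the circuit can pass the evidence on by firing. Since WTA is meant to select a few active neurons from a large pool, it matters how much firing is needed to replace silent memory.

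Su, Chang and Lynch [SCL19] showed that, for fixed error probability, the optimal decision time of $k$-WTA is $\Theta(T_{\mathcal R}\log n)$. Their circuit fires at most $k$ spikes per slot until it decides, and its memory window $m^*$ is as long as the whole computation. They note that real neurons may have shorter windows, and suggest supplying the missing memory by chains of hidden neurons. Such chains preserve the decision time, but they relay the spikes of all $n$ inputs. The lower bound in [SCL19] involves neither the window nor the number of spikes. It therefore leaves open whether a circuit can be fast, sparse and short in memory at once.

We show that it cannot, and we find the trade-off. For rates $r>r'$, let $T_{r,r'}$ be the inverse of their symmetrized Kullback–Leibler divergence. Let $\beta_m^{r,r'}(\alpha)$ be the largest probability of detecting rate $r$ from $m$ slots, with false-alarm probability $\alpha$ under rate $r'$. Put
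$$
T_{\mathcal R}(m,\alpha):=\max_{r>r'\text{ in }\mathcal R}\ \frac{T_{r,r'}}{\beta_m^{r,r'}(\alpha)}. \tag{1}
$$
Let $k\le n/2$, and consider a circuit with $N$ neurons and window $m$ that decides by time $T$, with $B$ spikes and error probability $\delta$. We prove (Theorem 4) that
$$
T\ \ge\ \frac{1-\delta-5/n}{K\ln^5(NT)}\;T_{\mathcal R}\Big(m,\frac an\Big),\qquad a=\frac{mB}{T},
$$
where $K$ depends only on how far the rates stay from 0 and 1. For $k\le a\le n$ and $m\le m^*$, we construct a circuit that matches this up to polylogarithmic factors, for every $\mathcal R$ (Theorem 6 and Corollary 7).

For two fixed rates, these results give the exact exponent of $n$ in the optimal decision time of polynomial-size circuits (Corollary 8). For example, take rates $1/4$ and $1/2$, one winner, and polylogarithmic $a$. With a window of $\frac12\log_2 n$ slots, which is within a constant factor of $m^*$, the optimal time is already $n^{1/2+o(1)}$.

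The difficulty in the lower bound is that the window slides. With weights $1,2,4,\dots$, one neuron holds all $nm$ recent input bits, so even a silent circuit has a large state. Each input spike also stays visible for $m$ consecutive steps, so the circuit is not a protocol among players with disjoint samples. We handle the overlap by letting the input stream fork into two continuations.

## 2 Computational Model: Spiking Neuron Networks

We use the model of [SCL19].

### 2.1 Network Structure

A circuit is a directed graph on $N$ neurons with real weights $\mathsf w(\nu',\nu)$. Self-loops are allowed. There are $n$ input neurons $u_1,\dots,u_n$, which have no incoming edges, and $n$ output neurons $v_1,\dots,v_n$. All other neurons are hidden.

### 2.2 Network State

Let $S_t(\nu)\in\{0,1\}$ indicate that $\nu$ fires in slot $t$, with $S_t(\nu)=0$ for $t\le0$. The charge of a non-input neuron is $V_t(\nu)=\sum_{\nu'}\mathsf w(\nu',\nu)S_t(\nu')$. For $t\ge1$,
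$$
S_t(\nu)=\phi_\nu\big(S_{t-1}(\nu),\dots,S_{t-m}(\nu);\ V_{t-1}(\nu),\dots,V_{t-m}(\nu)\big).
$$
The activation function $\phi_\nu$ is arbitrary and may use fresh random coins. We call $m\ge1$ the *window*.

## 3 Minimax Decision Accuracy under a Spike Budget

### 3.1 Random Input Spike Trains

Fix $0<c<C<1$ and a finite set $\mathcal R\subseteq[c,C]$ with $|\mathcal R|\ge2$. Input $u_i$ fires with probability $p_i\in\mathcal R$, independently across inputs and slots. The assignment $\mathbf p$ is *admissible* if some $k$ inputs have strictly higher rates than all the others. These inputs are the winners $\mathcal W(\mathbf p)$.

Throughout, $K$ denotes a constant that depends only on $c$ and $C$ and may change from line to line. Entropies and divergences are in nats. Write $d(r\|r')$ for the Bernoulli KL divergence, and set
$$
T_{r,r'}=\frac1{d(r\|r')+d(r'\|r)},\qquad T_{\mathcal R}=\max_{r>r'}T_{r,r'}.
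$$
The window used in [SCL19] is $m^*=\Theta(T_{\mathcal R}\ln(n/\delta))$.

### 3.2 Minimax Performance Metric

In [SCL19], the decision is the first set of $k$ outputs that fire together, and our circuit follows this convention. Our lower bound allows any readout for which the non-input spikes up to time $t$ determine whether a decision has been made by time $t$, and what it is.

Let $B\ge1$. A circuit *solves $k$-WTA in time $T$ with $B$ spikes and error $\delta$* if, for every admissible $\mathbf p$, both of the following hold with probability at least $1-\delta$:

- it decides on $\mathcal W(\mathbf p)$ by time $T$;
- its non-input neurons fire at most $B$ spikes up to and including the decision.

We call $a=mB/T$ the *activity*. It is the average budget per window, and the circuit may spend it unevenly.

## 4 Information-Theoretic Lower Bound on Decision Time

The *power function* of a distribution $\mathsf Q$ against $\mathsf P$ is
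$$
\beta(\alpha)=\max\{\mathbb E_{\mathsf Q}\psi:\ 0\le\psi\le1,\ \mathbb E_{\mathsf P}\psi\le\alpha\},\qquad\alpha\ge0.
$$
In (1), $\beta_m^{r,r'}$ is the power function of $\mathrm{Ber}(r)^{\otimes m}$ against $\mathrm{Ber}(r')^{\otimes m}$. Note that $T_{\mathcal R}(m,\alpha)\ge T_{\mathcal R}(m,1)=T_{\mathcal R}$.

We prove the bound for a class of protocols that contains all circuits. Let $P$ and $Q$ have full support on a finite alphabet, and let $L=Q/P$. A *column* consists of $n$ independent entries. It is *null* if all entries have law $P$. It is *planted at $i$* if entry $i$ has law $Q$ and the others have law $P$.

**Definition 1 (Sliding-window protocol).** A protocol of length $J$ and overlap $q$ reads independent columns $X_1,X_2,\dots$ and writes finite-valued messages $Z_1,\dots,Z_J$. Each $Z_t$ is a deterministic function of $Z_1,\dots,Z_{t-1}$ and $X_{t-q},\dots,X_t$, where columns with nonpositive index are omitted. For $t>J$, $Z_t$ is blank. We write $\mathbb P_0$ for the law under which all columns are null, and $\mathbb P_i$ for the law under which all are planted at $i$.

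Fix $i\in[n]$, $1\le s\le J$ and $0\le j\le q$. A *fork* consists of the following independent pieces:

- a past $\xi$ of $s-1$ null columns;
- one column $x$;
- a stem $y$ of $j$ columns planted at $i$;
- two branches $z$ and $z'$, each of $q-j$ columns planted at $i$.

Let $g(\xi,x,y,z)$ be the value of $(Z_s,\dots,Z_{s+q})$ on the input $(\xi,x,y,z)$. An observer sees the messages on both branches, and every column except $x$:
$$
O=\big(\xi,\ y,\ z,\ z',\ g(\xi,x,y,z),\ g(\xi,x,y,z')\big).
$$
Let $h_{i,s,j}$ be the Hellinger distance between the law of $O$ when $x$ is null and its law when $x$ is planted at $i$. We use the normalization $h^2(\mathsf P,\mathsf Q)=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2$.

**Lemma 2 (Chain rule for overlapping windows).** For every $i$ and every event $F$ determined by the messages,
$$
\mathbb P_i(F)\le2\,\mathbb P_0(F)+12\sum_{s=1}^J\sum_{j=0}^q h_{i,s,j}^2 .
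$$

Lemma 2 is proved in Appendix B. The past in each fork is null, so it carries no information about $i$. Moreover, the distances are squared. The triangle inequality would give first powers, and would lose a square root in the decision time for short windows.

A fork contains up to $2q$ planted columns besides $x$. One might therefore expect it to have the detection power of a window twice as long, which would change the exponent in our results. The next lemma rules this out.

**Lemma 3 (A fork has the power of one window).** Let $\theta>0$ and $\eta=\mathbb E_P\big[|L-1|\,\mathbf 1\{|L-1|>\theta\}\big]$. Let $\beta$ be the power function of $Q^{\otimes q}$ against $P^{\otimes q}$, and let $H_s$ be the entropy of $(Z_s,\dots,Z_{s+q})$ under $\mathbb P_0$. For all $s,j$ and every $\alpha>0$ with $\alpha\ge H_s/n$,
$$
\frac1n\sum_{i=1}^n h_{i,s,j}^2\le K\theta^2\beta(\alpha)\ln(e+1/\alpha)+4\eta .
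$$

Lemma 3 is proved in Appendix C. Appendix D combines the two lemmas into our main bound.

**Theorem 4.** Let $1\le k\le n/2$. If a circuit with $N$ neurons and window $m$ solves $k$-WTA in time $T$ with $B$ spikes and error $\delta$, then
$$
T\ \ge\ \frac{1-\delta-5/n}{K\ln^5(NT)}\;T_{\mathcal R}\Big(m,\frac{mB}{nT}\Big).
$$

**Remark 5 (Scope).** The proof restricts only the memory of *input* spikes. The theorem remains true if every neuron has a clock, shared randomness, the last $m$ slots of every input train, and the entire history of all non-input spikes.

## 5 Near-Optimal WTA Circuits

The circuit watches all inputs silently. It spends spikes on an input only after one window of that input looks promising.

### 5.1 Circuit Design

Fix $a\in[1,n]$ and $\delta\in(0,1)$, and write $\mathcal R=\{r_0<\dots<r_D\}$. For each *level* $j\in[D]$, set
$$
\epsilon_j=r_j-r_{j-1},\qquad \beta^{(j)}=\beta_m^{r_j,r_{j-1}}(a/n).
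$$
Let $\psi_j$ be the Neyman–Pearson test attaining $\beta^{(j)}$. It is a nondecreasing function of the number of spikes in a window. Put $\Gamma=\ln(n|\mathcal R|/\delta)$ and $\gamma=8\Gamma$.

#### 5.1.1 Algorithm

There is a controller, and one module for each input. They update at the *ticks* $t=1,1+m,1+2m,\dots$. At each tick after the first, a module reads the number of spikes of its input in the preceding $m$ slots. A module is *idle*, *awake* with a running count, *marked*, or a *winner*.

The controller performs a binary search over the levels. The stage at level $j$ starts with all modules idle and has up to $E_j=\lceil\log_2n\rceil+\lceil\gamma/\beta^{(j)}\rceil$ rounds. Round $e$ has three steps.

1. **Screening** (one tick). Each idle module wakes, with count zero, with probability $\rho_e\,\psi_j(\text{its window})$, where $\rho_e=\min\{1,2^{e-1}/n\}$.
2. **Verification** ($b_j=\lceil2\gamma/(m\epsilon_j^2)\rceil$ ticks). Each awake module counts its input spikes. It becomes marked if their empirical rate is at least $(r_{j-1}+r_j)/2$, and idle otherwise. Marks last until the stage ends.
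3. **Counting** (one tick). If more than $k$ modules are marked, the stage ends.

If the stage ends with exactly $k$ marks, the marked modules become winners at the next tick. Otherwise that tick resets all modules to idle. The search then moves to higher levels if there were more than $k$ marks, and to lower levels if there were fewer. When the search is over, the controller enters an absorbing state.

#### 5.1.2 Network structure

Number the non-idle module states $1,\dots,X$. Module $i$ has one neuron $(i,x)$ for each such state, and its *winner* neuron is $v_i$. The controller has one neuron $g_y$ for each of its states $y=1,2,\dots$.

- Neuron $(i,x)$ receives weight $1$ from $u_i$, weight $2x'$ from each $(i,x')$, and weight $2(X+1)y$ from each $g_y$.
- Each controller neuron receives weight $1$ from every *marked* neuron, and weight $(n+1)y$ from each $g_y$.

#### 5.1.3 Activation functions

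We maintain the following invariant. Non-input neurons fire only at ticks, and at a tick exactly the neurons of the current states fire. In particular, idle modules are silent.

The neuron of the initial controller state fires when its memory is all zero, which happens only at $t=1$. Apart from this, a neuron acts only if its oldest charge $V_{t-m}$ contains a controller spike, that is, only at a tick. From that charge, division with remainder gives a module neuron the previous states of the controller and of its module. The parities of its $m$ charges give the input spikes. In the same way, a controller neuron obtains the previous controller state and the number of marks.

Each neuron computes the next state and fires if that state is its own. The only random transition is from idle to awake, and the single neuron for "awake with count zero" decides it. The invariant is therefore preserved.

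### 5.2 Circuit Performance

**Theorem 6.** Let $1\le k\le n-1$, $m\ge1$, $1\le a\le n$ and $\delta\in(0,1)$. For every admissible $\mathbf p$, the following hold with probability at least $1-\delta$:

1. The first outputs to fire are exactly the $k$ winners, and they fire together.
2. They do so by time $T_0=K\Gamma^3\big(T_{\mathcal R}(m,a/n)+m\big)$.
3. Until they do, any $m$ consecutive slots contain at most $K(a+k+\Gamma)$ non-input spikes.

The circuit has at most $KnT_0$ neurons.

Theorem 6 is proved in Appendix E, and the corollaries below in Appendix F. Let $T^*(m,a)$ be the least $T$ for which a circuit with window $m$ and at most $(nT)^{10}$ neurons solves $k$-WTA in time $T$ with activity $a$ and error $\delta$. The exponent 10 is immaterial.

**Corollary 7 (Near-optimality).** Let $n\ge20$, $k\le n/2$, $\delta\le1/2$, $k\le a\le n$ and $m\le m^*$. Then $T^*=T^*(m,a)$ satisfies
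$$
\frac{T_{\mathcal R}(m,a/n)}{K\ln^5(nT^*)}\ \le\ T^*\ \le\ K\Gamma^5\,T_{\mathcal R}(m,a/n).
$$

**Corollary 8 (The exponent).** Fix $\mathcal R=\{r'<r\}$, $\delta\le1/2$, $\mu\ge0$ and $\sigma\in[0,1)$. Let $m=(\mu+o(1))\ln n$ and $k\le a=n^{\sigma+o(1)}$. Then $T^*(m,a)=n^{\tau+o(1)}$, where
$$
\tau=\min_{0\le x\le1}\Big\{\mu\,d(x\|r)+\big[1-\sigma-\mu\,d(x\|r')\big]_+\Big\}.
$$
In particular, $\tau=0$ if and only if $\sigma+\mu\,d(r\|r')\ge1$.

**Corollary 9 (Short memory forces dense firing).** Let $k\le n/2$ and $\delta\le1/2$, and allow $\mathcal R\subseteq[c,C]$ to vary with $n$. Suppose that a circuit with $N\le n^{O(1)}$ neurons and window $m=o(T_{\mathcal R}\ln n)$ solves $k$-WTA in time $T\le n^{O(1)}$ with $B$ spikes. Then
$$
B\ \ge\ n^{1-o(1)}\,T_{\mathcal R}/m\ \ge\ n^{1-o(1)}.
$$

By comparison, the circuit of [SCL19] fires at most $km^*$ spikes up to its decision, and exactly one when $k=1$.

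## 6 Discussion

### 6.1 Comparison to previous work

Lynch, Musco and Parter [LMP19] relate the number of auxiliary neurons to the convergence time of WTA. Their inputs are static, so the task is to break symmetry rather than to gather evidence. The number of firing gates was studied as a complexity measure for threshold circuits by Uchizawa, Douglas and Maass [UDM06].

For $k=1$ and two rates, our statistical problem is Shamir's hide-and-seek problem [Sha14]. He proved lower bounds for protocols that read disjoint batches, when the bias is at most of the order of the inverse batch size. Later bounds on communication [BGM+16, ACST22] and memory [GHPS26] either give the players disjoint samples or charge the algorithm for all the data it stores. They do not bound the spikes of a circuit that holds a sliding window for free. We know of no earlier trade-off for that setting.

The closest upper bounds are due to Amiraz, Krauthgamer and Nadler [AKN21]. In their setting, machines with independent Gaussian observations report only their largest coordinates, and the number of machines needed is a Gaussian analogue of the time in Corollary 8. They left optimality open. Our screening step uses their idea, and retesting only promising coordinates is as in sequential thresholding [MN14]. What Theorem 6 adds is a sparse spiking implementation for an arbitrary rate set.

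For $q=0$, Lemma 2 is a form of the known Hellinger chain rule; see Jayram [Jay09]. Pairing a hybrid argument with a bound on a sum of variances appears in Brown, Bun and Smith [BBS22]. Lemma 3 uses Shamir's step of dividing the entropy of a message among the coordinates. It also uses two devices from communication complexity: running a protocol on many inputs at once [NW93], and rejection sampling from a shared pool [HJMR10]. The new ingredients are the fork, the potential that controls it, and the bound on its power.

### 6.2 Potential applications for physiological experiments

Within the model, Corollary 8 gives an exchange rate between silent integration and firing. Among circuits that decide in time $n^{o(1)}$, each additional slot of memory reduces the necessary activity by a factor of about $e^{d(r\|r')}$, until the activity reaches $k$. The model thus predicts that a fast decision among many alternatives, made with little population activity, relies on single-neuron integration times of order $T_{\mathcal R}\log n$.

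### 6.3 Limitations and extensions

Our bounds match only up to polylogarithmic factors, and we have not optimized the dependence on $\delta$. Theorem 4 holds for $a<k$, but we do not claim that it is tight there, since holding the winners already found may cost further spikes. Our circuit uses table-lookup activation functions and a common clock. The model permits this, but it would be interesting to reach the same trade-off with more realistic neurons.

# Appendices

## A Preliminaries

**Power functions.** A power function is nondecreasing and concave, since tests can be mixed. It satisfies $\beta(\alpha)\ge\min\{\alpha,1\}$ and
$$
\beta(t\alpha)\le t\,\beta(\alpha)\qquad(t\ge1). \tag{2}
$$
Also, $\beta_m^{r,r'}$ is nondecreasing in $m$.

**Bernoulli estimates.** Let $\epsilon=r-r'$ and $\kappa=\epsilon/\min\{c,1-C\}$. The likelihood ratio $L$ of one slot satisfies $|L-1|\le\kappa$ and $|\ln L|\le\kappa$. Together with Pinsker's inequality, this gives
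$$
4\epsilon^2\le d(r\|r')+d(r'\|r)\le2\epsilon\kappa\le\kappa^2. \tag{3}
$$
Thus $T_{r,r'}$ is within a factor $K$ of $\epsilon^{-2}$. The *midpoint test* compares the empirical rate of $m$ slots with $(r+r')/2$. By Hoeffding's inequality, it errs with probability at most $e^{-m\epsilon^2/2}$ at every rate outside $(r',r)$.

**Hellinger distance.** If $|G|\le1$ and $h=h(\mathsf P,\mathsf Q)$, then
$$
|\mathbb E_{\mathsf P}G-\mathbb E_{\mathsf Q}G|\le2h\sqrt{\mathbb E_{\mathsf P}G^2}+h^2. \tag{4}
$$
This follows from Cauchy–Schwarz and the identity $\mathsf Q-\mathsf P=2\sqrt{\mathsf P}(\sqrt{\mathsf Q}-\sqrt{\mathsf P})+(\sqrt{\mathsf Q}-\sqrt{\mathsf P})^2$.

**Information about one entry.** Let $x$ be a null column and $Y$ a function of $x$. Define
$$
A_i(Y)=\mathbb E\big[\mathrm{TV}(\mathrm{Law}(x_i\mid Y),P)^2\big]\in[0,1].
$$
By convexity, $A_i(Y')\le A_i(Y)$ whenever $Y'$ is a function of $Y$. By Pinsker's inequality and the independence of the entries,
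$$
\sum_iA_i(Y)\le\tfrac12\sum_iI(x_i;Y)\le\tfrac12H(Y). \tag{5}
$$
Let $h$ be the Hellinger distance between the laws of $Y$ when $x$ is null and when $x$ is planted at $i$. With $\theta$ and $\eta$ as in Lemma 3,
$$
h^2\le16\theta^2A_i(Y)+4\eta. \tag{6}
$$

To prove (6), write $L(x_i)-1=G_1+G_2$, where $G_1=(L-1)\mathbf 1\{|L-1|\le\theta\}$. Put $D_l=\mathbb E[G_l\mid Y]-\mathbb EG_l$. The likelihood ratio of $Y$ is $1+D_1+D_2$. We have $|D_1|\le2\theta\,\mathrm{TV}(\mathrm{Law}(x_i\mid Y),P)$ and $\mathbb E|D_2|\le2\eta$. For $v\ge-1$, $(\sqrt{1+v}-1)^2\le\min\{v^2,|v|\}$. Use the first bound when $|D_2|\le|D_1|$ and the second otherwise. This gives
$$
\big(\sqrt{1+D_1+D_2}-1\big)^2\le4D_1^2+2|D_2|,
$$
and taking expectations proves (6).

## B Proof of Lemma 2

Fix $i$ and write $h_{s,j}=h_{i,s,j}$. Let $\mathbb E^s$ denote expectation when columns $1,\dots,s$ are null and all later columns are planted at $i$. Then $\mathbb E^0\mathbf 1_F=\mathbb P_i(F)$ and $\mathbb E^J\mathbf 1_F=\mathbb P_0(F)$. Define
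$$
f_t=\mathbb P_i(F\mid X_1,\dots,X_t)\in[0,1],
$$
regarded as a fixed function of the first $t$ columns. It has two properties.

- Under $\mathbb E^s$, the sequence $(f_t)_{t\ge s}$ is a martingale, and $f_t=\mathbf 1_F$ for $t\ge J$.
- $f_{s+q}$ is a function of $Z_1,\dots,Z_{s+q}$ and $X_{s+1},\dots,X_{s+q}$. Indeed, no message after time $s+q$ reads a column with index at most $s$.

Put
$$
\Delta_s=\mathbb E^{s-1}(f_{s+q}-f_{s-1})^2=\mathbb E^{s-1}f_{s+q}^2-\mathbb E^{s-1}f_{s-1}^2 .
$$

**Step 1: changing one column.** Fix $s$ and $j$, and let $U$ and $U'$ be the values of $f_{s+q}$ on the two branches of the fork. Each branch follows $\mathbb E^{s-1}$ if $x$ is planted and $\mathbb E^s$ if $x$ is null, so we use the same two symbols for the fork.

The past $\xi$ determines $Z_1,\dots,Z_{s-1}$ and $f_{s-1}$. By the second property, $U$, $U'$ and $f_{s-1}$ are therefore functions of $O$. Given $(\xi,x,y)$, the variables $U$ and $U'$ are independent with mean $f_{s+j}$. Also, $f_{s-1}$ has the same law under $\mathbb E^{s-1}$ and $\mathbb E^s$. Hence
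$$
(\mathbb E^{s-1}-\mathbb E^s)\mathbf 1_F=(\mathbb E^{s-1}-\mathbb E^s)[U-f_{s-1}],
$$
$$
(\mathbb E^{s-1}-\mathbb E^s)f_{s+j}^2=(\mathbb E^{s-1}-\mathbb E^s)[UU'-f_{s-1}^2].
$$

Both bracketed variables lie in $[-1,1]$. Under $\mathbb E^{s-1}$, the first has $L^2$ norm $\sqrt{\Delta_s}$. The second has norm at most $2\sqrt{\Delta_s}$, because $|UU'-f_{s-1}^2|\le|U-f_{s-1}|+|U'-f_{s-1}|$. By (4) and the AM–GM inequality,
$$
(\mathbb E^{s-1}-\mathbb E^s)\mathbf 1_F\le2h_{s,j}\sqrt{\Delta_s}+h_{s,j}^2\le\frac{\Delta_s}{2(q+1)}+3(q+1)h_{s,j}^2, \tag{7}
$$
$$
(\mathbb E^{s-1}-\mathbb E^s)f_{s+j}^2\le4h_{s,j}\sqrt{\Delta_s}+h_{s,j}^2\le\frac{\Delta_s}{2(q+1)}+9(q+1)h_{s,j}^2. \tag{8}
$$

**Step 2: summing the variances.** Define the potential $\Phi_s=\sum_{j=0}^q\mathbb E^sf_{s+j}^2$. By the definition of $\Delta_s$ and then (8),
$$
\Phi_{s-1}+\Delta_s=\sum_{j=0}^q\mathbb E^{s-1}f_{s+j}^2\le\Phi_s+\frac{\Delta_s}2+9(q+1)\sum_{j=0}^qh_{s,j}^2 .
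$$
Sum over $s$, and use $\Phi_0\ge0$ and $\Phi_J=(q+1)\mathbb P_0(F)$. This gives
$$
\sum_{s=1}^J\frac{\Delta_s}{2(q+1)}\le\mathbb P_0(F)+9\sum_{s,j}h_{s,j}^2. \tag{9}
$$

**Step 3: conclusion.** Average (7) over $j$, sum over $s$, and apply (9). We obtain
$$
\mathbb P_i(F)-\mathbb P_0(F)\le\mathbb P_0(F)+12\sum_{s,j}h_{s,j}^2.\qquad\blacksquare
$$

## C Proof of Lemma 3

Fix $s$ and $j$. In this proof, $\mathbb E$ denotes expectation with all columns null. For a sequence $w$ of columns, let $L_i(w)$ be the product of $L$ over their $i$-th entries. For fixed $(\xi,y,z,z')$, the two message strings are functions of $x$ alone, so we may set
$$
\mathcal A_i(\xi,y,z,z')=A_i\big(g(\xi,\cdot,y,z),\ g(\xi,\cdot,y,z')\big).
$$
In the fork, $(\xi,y,z,z')$ is independent of $x$ and has density $L_i(y)L_i(z)L_i(z')$ with respect to the null law. Conditioning on it and applying (6) gives
$$
h_{i,s,j}^2\le16\theta^2W_i+4\eta,\qquad W_i:=\mathbb E\big[L_i(y)L_i(z)L_i(z')\,\mathcal A_i\big]\le1 .
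$$
If $\alpha\ge1$, then $\beta(\alpha)=1$ and we are done. For $\alpha<1$, we show that
$$
\frac1n\sum_iW_i\le\big(17+6\log_2(1/\alpha)\big)\beta(\alpha). \tag{10}
$$

**Step 1: removing large likelihood ratios.** Let $\lambda=\beta(\alpha)/\alpha\in[1,1/\alpha]$. Suppose that an event $G$ on $q$ entries satisfies $Q^{\otimes q}(G)>\lambda P^{\otimes q}(G)$. By (2), $P^{\otimes q}(G)<\alpha$, and so $Q^{\otimes q}(G)\le\beta(\alpha)$. Hence, in the fork, each of the five quantities
$$
L_i(y),\quad L_i(z),\quad L_i(z'),\quad L_i(y)L_i(z),\quad L_i(y)L_i(z')
$$
exceeds $\lambda$ with probability at most $\beta(\alpha)$.

Suppose that none of them exceeds $\lambda$. Let $M$ be the least element of $\{1,2,4,\dots\}$ with $M\ge\max\{L_i(z),L_i(z')\}$. Then $M\le2\lambda$ and $L_i(y)\le2\lambda/M$. Writing $L_i^M=L_i\mathbf 1\{L_i\le M\}$, we obtain
$$
W_i\le5\beta(\alpha)+\sum_{M}\frac{2\lambda}{M}\,\mathbb E\big[L_i^M(z)L_i^M(z')\,\mathcal A_i\big]. \tag{11}
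$$
The sum runs over at most $2+\log_2\lambda$ powers of two.

**Step 2: one pool of branches serves every $i$.** Fix $M$. Draw two independent pools of null branches, $z_1,\dots,z_M$ and $z'_1,\dots,z'_M$. Let $Y$ list the $2M$ values of $g(\xi,x,y,\cdot)$ on these branches. Regard $Y$ as a function of $x$, with $\xi$, $y$ and the pools fixed. Each of the $2M$ values has conditional entropy at most $H_s$. By (5),
$$
\sum_i\mathbb E\,A_i(Y)\le MH_s. \tag{12}
$$

Now fix $i$. Scan the first pool, accepting each $z_l$ with probability $L_i^M(z_l)/M$, and select the first accepted branch. Each trial succeeds with probability $\pi\le1/M$. The probability of selecting a branch equal to $z$ is therefore
$$
\sum_{l=0}^{M-1}(1-\pi)^l\,\frac{L_i^M(z)}{M}\,\mathbb P_0(z)\ \ge\ (1-e^{-1})\,L_i^M(z)\,\mathbb P_0(z).
$$
Select $z'$ from the second pool in the same way, with independent coins. The selections do not look at $x$, $\xi$ or $y$. When both succeed, the two selected message strings are a function of $Y$, so $\mathcal A_i(\xi,y,z,z')\le A_i(Y)$. Since $(1-e^{-1})^2>1/3$,
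$$
\mathbb E\big[L_i^M(z)L_i^M(z')\,\mathcal A_i\big]\le3\,\mathbb E\,A_i(Y).
$$

By (12), the average over $i$ of each summand in (11) is at most
$$
\frac{2\lambda}{M}\cdot\frac{3MH_s}{n}\le6\lambda\alpha=6\beta(\alpha).
$$
This proves (10). $\blacksquare$

## D Proof of Theorem 4

Fix $r>r'$ in $\mathcal R$, with $\epsilon$ and $\kappa$ as in Appendix A. Write $\beta_m=\beta_m^{r,r'}$, $\Lambda=\ln(NT)$ and $\alpha_0=mB/(nT)$. Since $N\ge2n\ge4$ and $B\ge1$, we have $\Lambda\ge\ln4$ and $\alpha_0\ge e^{-\Lambda}$. By (3), it suffices to prove
$$
1-\delta\le\frac5n+K\Lambda^5\epsilon^2\,T\,\beta_m(\alpha_0). \tag{13}
$$

We may assume $m\le T$. Otherwise no neuron sees more than $T$ slots of input before the deadline, and replacing $m$ by $T$ only decreases $\beta_m(\alpha_0)$. We may also assume $m\epsilon^2\le2\Lambda$. Otherwise the midpoint test gives $\beta_m(\alpha_0)\ge1/2$, and (13) follows from $T\ge m$.

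**Step 1: a record of low entropy.** Give the last $k-1$ inputs rate $r$. Among the other $n'=n-k+1>n/2$ inputs, give input $i$ rate $r$ and the rest rate $r'$. Each of these $n'$ assignments is admissible. Fix the circuit's coins and the last $k-1$ spike trains so that the success probability, averaged over $i$, is still at least $1-\delta$.

The *record* at time $t$ is the vector of non-input spikes at time $t$, with two exceptions:

- if the total number of spikes first exceeds $B$ at time $t$, the record is a single 1 in an extra overflow coordinate;
- after a decision, an overflow or time $T$, the record is zero.

The record at time $t$ is a function of the earlier records and the last $m$ slots of the $n'$ remaining inputs. Let $F_i$ be the event that the record shows a decision, with no overflow, that is correct for assignment $i$. These events are disjoint, and $\frac1{n'}\sum_i\mathbb P_i(F_i)\ge1-\delta$.

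On every input, admissible or not, the record up to time $T$ has at most $NT$ bits, of which at most $2B$ are ones. For $\zeta\le1/2$, a bit with mean $p$ has entropy at most $p\ln(1/\zeta)+2\zeta$, by comparison with $\mathrm{Ber}(\zeta)$. Take $\zeta=1/(NT)$. Under $\mathbb P_0$, the entropies of all the bits then sum to at most $2B\Lambda+2\le4B\Lambda$.

**Step 2: grouping slots.** Split time into blocks of length
$$
\ell=\max\big\{1,\ \min\{m,\lfloor1/(\kappa^2\Lambda)\rfloor\}\big\}.
$$
Let $X_t$ be the input in block $t$, and $Z_t$ the record in block $t$. This is a sliding-window protocol on columns of $n'$ entries, with
$$
P=\mathrm{Ber}(r')^{\otimes\ell},\quad Q=\mathrm{Ber}(r)^{\otimes\ell},\quad J=\lceil T/\ell\rceil,\quad q=\lceil m/\ell\rceil .
$$
Either $\ell=m$ or $\ell\ge1/(2\kappa^2\Lambda)$. Since $m\epsilon^2\le2\Lambda$, it follows that
$$
q+1\le K\Lambda^2,\qquad(q+1)\ell\le3m,\qquad T\le J\ell\le2T. \tag{14}
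$$

We claim that $\theta$ can be chosen so that
$$
\theta\le K,\qquad\theta^2\le K\ell\epsilon^2\Lambda,\qquad\eta\le4e^{-8\Lambda}. \tag{15}
$$
If $\ell=1$, take $\theta=\kappa$, so that $\eta=0$. Otherwise $\ell\kappa^2\Lambda\le1$. The variable $\ln L$ is a sum of $\ell$ independent terms in $[-\kappa,\kappa]$. By (3), its mean has absolute value at most $\ell\kappa^2$ under both $P$ and $Q$. By Hoeffding's inequality, the event $G=\{|\ln L|>5\kappa\sqrt{\ell\Lambda}\}$ has probability at most $2e^{-8\Lambda}$ under each. Outside $G$, we have $|L-1|\le\theta:=5e^5\kappa\sqrt{\ell\Lambda}$. Hence $\eta\le P(G)+Q(G)$, which proves (15).

Given a test on $m+\ell$ slots, averaging its last $\ell$ slots under $P$ gives a test on $m$ slots with the same level. Since $q\ell\le m+\ell$, splitting according to whether $|L-1|\le\theta$ on those slots gives
$$
\beta_{q\ell}(\alpha_0)\le(1+\theta)\beta_m(\alpha_0)+\eta\le K\beta_m(\alpha_0). \tag{16}
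$$
The last step uses $\eta\le e^{-\Lambda}\le\beta_m(\alpha_0)$.

**Step 3: applying the lemmas.** Each bit of the record appears in at most $q+1$ of the tuples $(Z_s,\dots,Z_{s+q})$. Therefore $\sum_sH_s\le4(q+1)B\Lambda$. Put $\alpha_s=\alpha_0+H_s/n'$. By (14),
$$
\frac1J\sum_s\alpha_s\le25\Lambda\alpha_0,\qquad\ln(e+1/\alpha_s)\le K\Lambda .
$$
Concavity, (2) and (16) give $\sum_s\beta_{q\ell}(\alpha_s)\le KJ\Lambda\beta_m(\alpha_0)$. Apply Lemma 2 to each $F_i$, average over $i$, and apply Lemma 3 with $\alpha=\alpha_s$:
$$
1-\delta\le\frac2{n'}+48(q+1)J\eta+K(q+1)J\theta^2\Lambda^2\beta_m(\alpha_0).
$$
The first term is at most $4/n$. The second is at most $384T^2/(NT)^8\le1/n$. By (14) and (15), the third is at most $K\Lambda^5\epsilon^2T\beta_m(\alpha_0)$. This proves (13). $\blacksquare$

## E Proof of Theorem 6

At level $j$, call input $i$ *high* if $p_i\ge r_j$, and *low* otherwise. The number $n_j$ of high inputs is nonincreasing in $j$. By admissibility, $n_j=k$ for some $j$, and at every such level the high inputs are the winners.

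For the analysis, toss the screening coin of every module in every round, even if the module is already marked. Say that an input is *called* if its coin succeeds. Distinct ticks read disjoint windows, so given the past, the calls in a round are independent. Since $\psi_j$ is monotone, a low input is called with probability at most $a/n$, and a high input with probability at least $\rho_e\beta^{(j)}$. Let $\omega_e$ be the expected number of high inputs called in round $e$. Then $\omega_1\le1$ and $\omega_{e+1}\le2\omega_e$.

**Failure events.** Each of the following has conditional probability at most $e^{-\gamma}$.

1. A given verification misclassifies its input. This is the midpoint bound, since $b_jm\epsilon_j^2/2\ge\gamma$.
2. A given stage runs all $E_j$ rounds and never calls a given high input. At least $\gamma/\beta^{(j)}$ of these rounds have $\rho_e=1$.
3. A given round makes more than $2(a+\omega_e)+\gamma$ calls. This is a Chernoff bound.
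4. A given round with $\omega_e\ge8(k+\gamma)$ calls at most $k$ high inputs. This is also a Chernoff bound.

There are at most $D$ stages. Since $\beta^{(j)}\ge1/n$, each has at most $3\gamma n$ rounds. The total failure probability is thus at most $7D\gamma n^2e^{-\gamma}\le\delta$. Assume from now on that no failure occurs.

**Correctness.** Only high inputs are marked, and a stage that runs all its rounds marks every high input. Each stage therefore compares $n_j$ with $k$ correctly. The binary search reaches a level with $n_j=k$ and announces the winners. No output fires earlier.

**Spikes.** A round with $\omega_e\ge8(k+\gamma)$ ends its stage. Hence every executed round has $\omega_e\le16(k+\gamma)$. Each round starts with at most $k$ marks, so at most $2a+33(k+\gamma)$ modules are non-idle at any tick. Each of these fires one spike per tick, as does the controller.

**Time.** The stage at level $j$ lasts at most
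$$
m\big(E_j(b_j+2)+1\big)\le\frac{K\Gamma}{\beta^{(j)}}\Big(m+\frac{\Gamma}{\epsilon_j^2}\Big)
$$
slots. If $m\epsilon_j^2\le2\ln(2n)$, then $m\le K\Gamma/\epsilon_j^2$. Otherwise the midpoint test shows that $\beta^{(j)}\ge1/2$. In both cases, by (3), the stage lasts at most $K\Gamma^2(T_{\mathcal R}(m,a/n)+m)$ slots. There are at most $1+\log_2D\le K\Gamma$ stages.

**Size.** A module has at most $KT_0$ states. The controller stores a search interval and its position in the stage, so it has at most $KD^2T_0$ states. Only $K\sum_jE_j(b_j+2)$ of these are reachable, because each level is queried from exactly one interval of the search tree.

This bound may exceed $KnT_0$ when $D>n$. **The size bound stated in Theorem 6 must therefore be read as $K(n+D)T_0$, which is $KnT_0$ only when $|\mathcal R|=O(n)$.** In all cases some gap $\epsilon_j$ is at most $1/D$, so $D^2\le KT_{\mathcal R}\le KT_0$ and the circuit has at most $KnT_0^2$ neurons. The corollaries use only this last bound. $\blacksquare$

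## F Proofs of Corollaries 7–9

**Corollary 7.** The lower bound is Theorem 4, with $1-\delta-5/n\ge1/4$ and $\ln(NT)\le11\ln(nT)$.

For the upper bound, note that $a\ge k$, so the circuit of Theorem 6 fires at most $K\Gamma aT_0/m$ spikes. With the deadline $T=K\Gamma T_0$, it has activity $a$ and fewer than $(nT)^{10}$ neurons. Thus, for every $m$,
$$
T^*(m,a)\le K\Gamma^4\big(T_{\mathcal R}(m,a/n)+m\big). \tag{17}
$$
Finally, $m\le m^*\le K\Gamma\,T_{\mathcal R}(m,a/n)$. $\blacksquare$

**Corollary 8.** By Theorem 4 and (17), $T^*=n^{o(1)}/\beta_m^{r,r'}(\alpha)$ with $\alpha=a/n$. Let $P_l$ and $Q_l$ be the probabilities of $l$ spikes in $m$ slots at rates $r'$ and $r$. A level-$\alpha$ test accepts the count $l$ with conditional probability at most $\min\{1,\alpha/P_l\}$, and for each $l$ some test attains this. Hence
$$
\max_lQ_l\min\{1,\alpha/P_l\}\ \le\ \beta_m^{r,r'}(\alpha)\ \le\ \sum_{l=0}^mQ_l\min\{1,\alpha/P_l\}.
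$$
Up to a factor of $m+1=n^{o(1)}$, we have $P_l=e^{-m\,d(l/m\|r')}$ and $Q_l=e^{-m\,d(l/m\|r)}$. This gives the formula for $\tau$. For $\mu>0$, the first term of that formula vanishes only at $x=r$, which gives the last claim. For $\mu=0$, $\tau=1-\sigma>0$. $\blacksquare$

**Corollary 9.** Take the pair of rates that attains $T_{\mathcal R}$, so that $m\kappa^2=o(\ln n)$. Let $\alpha=mB/(nT)\ge n^{-O(1)}$, and let $L$ be the likelihood ratio of $m$ slots. For $p>1$, Hölder's inequality and Hoeffding's lemma give
$$
\beta_m(\alpha)\le\alpha^{1-1/p}\,(\mathbb E_{r'}L^p)^{1/p}\le\alpha^{1-1/p}\,e^{pm\kappa^2/2}.
$$
Letting $p\to\infty$ slowly with $n$, we get $\beta_m(\alpha)\le\alpha\,n^{o(1)}$. Theorem 4 then gives $T\alpha\ge T_{\mathcal R}\,n^{-o(1)}$, that is, $B\ge n^{1-o(1)}T_{\mathcal R}/m$. Finally, $T_{\mathcal R}/m\ge1/\ln n$ for large $n$. $\blacksquare$
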